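# Proper efficiency and transformation in multi-objective optimization: Which properly efficient sets can occur?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order-preserving transformation of the objectives keeps the efficient set of a multi-objective problem, but may change its properly efficient set. We determine how far it can do so. For a problem with a compact outcome set, a subset of the efficient set is the properly efficient set of some equivalent problem if and only if it is dense and σ-compact. Every such subset is obtained by appending one redundant objective and, when there are two objectives, by rescaling one of them. With three or more objectives the extra objective can be necessary, even for convex quadratic problems. We characterize the nondegenerate convex problems in which a rescaling can make all efficient solutions properly efficient. We also characterize the transformations which keep the number of objectives and never change the properly efficient set.

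## 1. Introduction

Given $f:X\to\mathbb R^p$ with $p\ge2$, we study the problem

$$\min\ f(x)\quad\text{s.t. } x\in X \tag{1}$$

together with its transformed versions

$$\min\ \phi(f(x))\quad\text{s.t. } x\in X, \tag{2}$$

where $\phi$ is continuous and preserves the componentwise order in both directions. The two problems rank every pair of feasible points in the same way, so they have the same efficient solutions. Proper efficiency in the sense of Geoffrion [4] also requires the ratios of gains to losses to be bounded. It therefore depends on how the objectives are measured.

Transformations have been used to convexify problems and to make solutions accessible to weighted sums [8, 12]. Hirschberger [6], Zarepisheh and Pardalos [14], and Zamani and Soleimani-damaneh [13] gave sufficient conditions for (1) and (2) to have the same properly efficient solutions. More recently, Neussel and Stein [11] showed, under regularity assumptions, that efficiency-preserving transformations act componentwise and preserve proper efficiency. The effect of adding an objective was studied by Fliege [3].

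Some condition is needed in these invariance results. In Example 4.1 of [13] a square root makes one efficient solution proper, and in Example 4.3 of [13] a pair of powers makes one improper. These examples suggest a question which, to our knowledge, has not been considered: *for a fixed problem (1), which sets occur as the properly efficient set of (2)?* In particular, can every efficient solution be made properly efficient?

We answer this question for all problems with a compact outcome set. A properly efficient set is a countable union of compact sets, and it is dense in the efficient set by the density theorems of [1, 5]. Our main result is that there is no other restriction. Thus these density theorems have an exact converse. The construction uses $p+1$ objectives in general and two objectives when $p=2$. We show that $p+1$ cannot be lowered for any $p\ge3$. For instance, for $p\ge3$ independent linear objectives over a Euclidean ball, a rescaling can make all efficient solutions proper if and only if the objectives are pairwise orthogonal.

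Section 2 fixes the notation. Section 3 describes the attainable properly efficient sets. Transformations which keep the number of objectives are treated in Section 4, and Section 5 concludes.

## 2. Terminologies and notations

We write $e$ for the vector of ones, $e^i$ for the $i$-th unit vector, and $y\leqq y'$ for the componentwise order. A real function $G$ is *strongly increasing* if $G(t)<G(t')$ whenever $t\leqq t'$ and $t\ne t'$. For a vector or scalar $d$, put

$$d^+=\sum_i\max\{d_i,0\},\qquad d^-=\sum_i\max\{-d_i,0\}.$$

A set is *σ-compact* if it is a countable union of compact sets, and *meagre* if it is a countable union of nowhere dense sets.

**Definition 2.1.** Let $Z\subseteq\mathbb R^q$. A point $a\in Z$ is *efficient* if $z\in Z$ and $z\leqq a$ imply $z=a$. It is *properly efficient* if there is a *trade-off bound* $M\ge 1$ with

$$(z-a)^-\le M\,(z-a)^+\qquad\text{for all } z\in Z. \tag{3}$$

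The sets of these points are denoted by $E(Z)$ and $P(Z)$.

Inequality (3) implies efficiency. Geoffrion's definition is (3) with maxima in place of sums, and so is equivalent to it.

We work in the objective space. **Throughout, $Y=f(X)$ is nonempty and compact, and $E=E(Y)$.** By compactness, for each $y\in Y$ there is $a\in E$ with $a\leqq y$. We call this the *domination property*.

**Definition 2.2.** Let $D\supseteq Y$ be a convex set with nonempty interior. A continuous map $\phi:D\to\mathbb R^q$ is an *equivalent transformation* if

$$y\leqq y'\iff\phi(y)\leqq\phi(y')\qquad\text{for all } y,y'\in D.$$

We put $P_\phi=\{a\in Y:\phi(a)\in P(\phi(Y))\}$. A *rescaling* is a map $\phi(y)=(g_1(y_1),\dots,g_p(y_p))$ in which each $g_i:\mathbb R\to\mathbb R$ is continuous and strictly increasing.

The properly efficient solutions of (2) are the points of $f^{-1}(P_\phi)$, and $P_\phi\subseteq E$. For $M\ge1$, define

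$$c_M(d)=Md^+-\frac{d^-}{M}=\sum_i\max\Big\{Md_i,\frac{d_i}{M}\Big\}.$$

This is an instance of Kasimbeyli's conic scalarizing function [7]. It is continuous, subadditive and strongly increasing. For fixed $d\neq0$, it is strictly increasing in $M$.

**Lemma 2.1.** *Let $u:Y\to\mathbb R^r$, $h:Y\to\mathbb R$ and $a\in Y$. The point $(u(a),h(a))$ is properly efficient in $\{(u(y),h(y)):y\in Y\}$ if and only if, for some $M\ge1$,*

$$h(a)\le h(y)+c_M\big(u(y)-u(a)\big)\qquad\text{for all }y\in Y. \tag{4}$$

*If (4) holds, then $M^2$ is a trade-off bound.*

*Proof.* Put $d=u(y)-u(a)$ and $\delta=h(y)-h(a)$. Inequality (4) reads $d^-/M+\delta^-\le Md^++\delta^+$, which implies $d^-+\delta^-\le M^2(d^++\delta^+)$.

Conversely, suppose $d^-+\delta^-\le M(d^++\delta^+)$. If $\delta\ge0$, then $\delta\ge d^-/M-d^+$. If $\delta<0$, then $\delta\ge d^--Md^+$. In both cases $\delta\ge-c_M(d)$. ∎

## 3. Proper efficiency and transformation: The attainable sets

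The following theorem is the main result of the paper.

**Theorem 3.1.** *For $S\subseteq E$, the following statements are equivalent.*

*(i) $S$ is σ-compact and dense in $E$.*

*(ii) $S=P_\phi$ for some equivalent transformation $\phi$, with any number of components.*

*(iii) $S=P_\phi$ for $\phi(y)=(y,g(y))$, with some continuous strongly increasing $g:\mathbb R^p\to\mathbb R$.*

*If $p=2$, they are also equivalent to:*

*(iv) $S=P_\phi$ for $\phi(y)=(y_1,g(y_2))$, with some continuous strictly increasing $g:\mathbb R\to\mathbb R$.*

The function $g$ will be built by alternating two kinds of extension. One is McShane's formula [9], with $c_M$ in place of a distance. The other is a monotone extension in the spirit of Nachbin [10]. The latter needs the following lemma.

**Lemma 3.1.** *(a) Let $\xi$ and $\zeta$ be continuous real functions on a compact set, with $\zeta\ge0$, and with $\xi\le0$ wherever $\zeta=0$. For each $\varepsilon>0$ there is $\ell\ge0$ such that $\xi\le\varepsilon+\ell\zeta$. Moreover, $\xi\le\beta(\zeta)$ for some concave increasing homeomorphism $\beta$ of $\mathbb R_+$.*

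*(b) Let $A\subseteq\mathbb R^s\times\mathbb R$ be compact. Assume that each $(d,r)\in A$ with $d\leqq0$ satisfies $r<0$ or $(d,r)=(0,0)$. Then there is a continuous strongly increasing $\Omega:\mathbb R^s\to\mathbb R$ with $\Omega(0)=0$ and $r\le\Omega(d)$ on $A$.*

*Proof.* (a) On the compact set $\{\xi\ge\varepsilon\}$ the function $\zeta$ is bounded away from zero, which gives $\ell$. If $\ell_n$ corresponds to $\varepsilon=1/n$, take $\beta(t)=t+\inf_n(1/n+\ell_nt)$.

(b) Apply (a) to $\xi=d^-$ and $\zeta=-r$ on $\{(d,r)\in A:d^+=0\}$, and let $\alpha$ be the inverse of the resulting homeomorphism. Then $r+\alpha(d^-)\le0$ on this set. A second application of (a) gives $\beta$ with $r+\alpha(d^-)\le\beta(d^+)$ on $A$. Take $\Omega(d)=\beta(d^+)-\alpha(d^-)$. ∎

We prove (iii) and (iv) together by writing $\phi(y)=(u(y),g(v(y)))$. For (iii), let $u(y)=v(y)=y$. For (iv), let $u(y)=y_1$ and $v(y)=y_2$. In both cases $u$ and $v$ are nondecreasing, and $u$ is injective on $E$. Efficiency also gives, for $a\in E$ and $y\in Y$,

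$$u(y)\leqq u(a)\ \Longrightarrow\ v(a)\leqq v(y), \tag{5}$$

$$v(y)\leqq v(a),\ y\ne a\ \Longrightarrow\ u(a)\leqq u(y),\ u(a)\ne u(y). \tag{6}$$

Fix a compact box $B\supseteq v(Y)$, and let $\mathcal G$ be the set of continuous strongly increasing functions on $B$.

**Lemma 3.2.** *Let $S$ be dense in $E$, let $K\subseteq S$ be compact, and let $G\in\mathcal G$ and $\eta>0$. For every sufficiently large $M$, there are a compact set $L$ with $K\subseteq L\subseteq S$ and a function $G'\in\mathcal G$ such that, with*

$$w(y)=\min_{k\in L}\big\{G(v(k))+c_M(u(k)-u(y))\big\},\qquad y\in Y,$$

*the following hold:*

*(a) $|G'-G|\le\eta$ on $B$;*

*(b) $G'\circ v\ge w$ on $Y$, with equality on $K$;*

*(c) $G'\circ v\le G\circ v$ on $L$.*

*Proof.* We first choose $M$. By (5), Lemma 3.1(a) applies on $K\times Y$ to

$$\xi(a,y)=G(v(a))-G(v(y)),\qquad \zeta(a,y)=(u(y)-u(a))^+ .$$

Since $(u(y)-u(a))^-$ is bounded, every sufficiently large $M$ satisfies

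$$G(v(a))-\eta\le G(v(y))+c_M(u(y)-u(a))\qquad(a\in K,\ y\in Y). \tag{7}$$

Fix such an $M$. The set $S$ is dense in the bounded set $E$, and $G$ is uniformly continuous. Hence there is a finite set $F\subseteq S$ such that each $a\in E$ has some $k\in F$ with

$$G(v(k))+c_M(u(k)-u(a))\le G(v(a))+\eta .$$

Put $L=K\cup F$. The function $w$ is continuous and is a strongly decreasing function of $u(y)$. Furthermore:

- $w\le G\circ v+\eta$ on $E$ by the choice of $F$, and hence on $Y$ by the domination property;
- $w\le G\circ v$ on $L$, by taking $k=y$;
- $w\ge G\circ v-\eta$ on $K$, by (7).

Thus $W=\max\{w,\,G\circ v-\eta\}$ satisfies $W\le G\circ v+\eta$ on $Y$, $W\le G\circ v$ on $L$, and $W=w$ on $K$.

Let $A$ be the compact set of all pairs

$$\big(v(y)-v(k),\,W(y)-W(k)\big)\quad(y\in Y,\ k\in L),\qquad \big(t'-t,\,G(t')-G(t)\big)\quad(t,t'\in B).$$

The pairs of the second kind satisfy the hypothesis of Lemma 3.1(b) because $G\in\mathcal G$. For the first kind, suppose $v(y)\leqq v(k)$ and $y\neq k$. Then $w(y)<w(k)$ by (6). Also $G(v(y))\le G(v(k))$, strictly if $v(y)\ne v(k)$. So $W(y)\le W(k)$, strictly if $v(y)\neq v(k)$, as required.

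Let $\Omega$ be given by Lemma 3.1(b), and define

$$G'(t)=\max\Big\{G(t)-\eta,\ \max_{y\in Y}\big[W(y)-\Omega(v(y)-t)\big]\Big\},\qquad t\in B.$$

This function is continuous. It is an attained maximum of strongly increasing functions of $t$, so $G'\in\mathcal G$. The pairs of the second kind give

$$W(y)-\Omega(v(y)-t)\le G(v(y))+\eta-\big(G(v(y))-G(t)\big)=G(t)+\eta,$$

which proves (a). Since $\Omega(0)=0$, we have $G'\circ v\ge W$ on $Y$. For $k\in L$, the pairs of the first kind give $W(y)-\Omega(v(y)-v(k))\le W(k)$, and also $G(v(k))-\eta\le W(k)$. Hence $G'\circ v=W$ on $L$, and (b) and (c) follow. ∎

*Proof of Theorem 3.1.* Each of (iii) and (iv) implies (ii).

*(ii) ⇒ (i).* This part is classical (see [5] for density), and we include the short argument. The map $\phi$ is a homeomorphism of $Y$ onto $Z=\phi(Y)$ which takes $E$ onto $E(Z)$. For each $M$, the points satisfying (3) form a closed set, so $P(Z)$ is σ-compact.

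Given $a\in E(Z)$, let $z_M$ minimize $c_M(z-a)$ over $Z$. Subadditivity gives $c_M(z-z_M)\ge0$ on $Z$, so $z_M\in P(Z)$. From $c_M(z_M-a)\le0$ we get $(z_M-a)^+\to0$ as $M\to\infty$. Every cluster point $z$ of $z_M$ therefore satisfies $z\leqq a$, and so equals $a$.

*(i) ⇒ (iii), and (i) ⇒ (iv) when $p=2$.* Write $S=\bigcup_{n\ge1}S_n$ with $S_n$ nonempty and compact. Start with $G_0(t)=e^Tt$, $L_0=\emptyset$ and $M_0=\eta_0=1$. At step $n\ge1$, let

$$\delta_n=\min\big\{G_{n-1}(t')-G_{n-1}(t):\ t,t'\in B,\ t\leqq t',\ \|t'-t\|\ge1/n\big\}>0,$$

with $\delta_n=1$ if there is no such pair. Put $\eta_n=\min\{\eta_{n-1}/2,\ \delta_n/8\}$ and $K_n=S_n\cup L_{n-1}$. Apply Lemma 3.2 to $K_n$, $G_{n-1}$ and $\eta_n$, with some $M_n\ge M_{n-1}+1$. This gives $L_n$, $G_n$ and

$$w_n(y)=\min_{k\in L_n}\big\{G_{n-1}(v(k))+c_{M_n}(u(k)-u(y))\big\}.$$

The functions $G_n$ converge uniformly to a continuous $g$ with $|g-G_{n-1}|\le2\eta_n\le\delta_n/4$. By the definition of $\delta_n$, the limit $g$ is strongly increasing on $B$. Extend it to the whole space as $g(\pi(t))+e^T(t-\pi(t))$, where $\pi$ is the projection onto $B$. The extension is continuous and strongly increasing. Put $h=g\circ v$.

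Subadditivity of $c_{M_n}$ gives

$$w_n(y)\le w_n(z)+c_{M_n}(u(z)-u(y))\qquad(y,z\in Y). \tag{8}$$

By Lemma 3.2(b) and $M_n\le M_{n+1}$, the right-hand side is at most $G_n(v(z))+c_{M_{n+1}}(u(z)-u(y))$. Minimizing over $z\in L_{n+1}$ yields $w_n\le w_{n+1}$. Hence $G_m\circ v\ge w_m\ge w_n$ for $m\ge n$, and so

$$h\ge w_n\quad\text{on }Y. \tag{9}$$

The sets $L_n$ increase with $n$, so Lemma 3.2(c) gives

$$h\le G_n\circ v\le G_{n-1}\circ v\quad\text{on }L_n. \tag{10}$$

Let $a\in S$, say $a\in S_n\subseteq K_n$. By (10), Lemma 3.2(b), (8) and (9), for every $y\in Y$,

$$h(a)\le G_n(v(a))=w_n(a)\le h(y)+c_{M_n}(u(y)-u(a)). \tag{11}$$

Thus $a\in P_\phi$ by Lemma 2.1.

Now let $a\in E\setminus S$ and $M\ge1$. Choose $n$ with $M_n>M$, and let $k\in L_n$ attain the minimum defining $w_n(a)$. As $k\in S$, we have $k\ne a$, and hence $u(k)\neq u(a)$. By (9) and (10),

$$h(a)\ge w_n(a)\ge h(k)+c_{M_n}(u(k)-u(a))>h(k)+c_M(u(k)-u(a)).$$

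So (4) fails for every $M$, and $a\notin P_\phi$. Therefore $P_\phi=S$. ∎

**Corollary 3.1.** *(a) Some equivalent transformation makes all efficient points properly efficient if and only if $E$ is σ-compact. This is the case whenever $Y$ is semialgebraic.*

*(b) This can be done with a trade-off bound common to all efficient points if and only if $E$ is closed.*

*(c) A point of $E$ is properly efficient under every equivalent transformation if and only if it is isolated in $E$.*

*Proof.* (a) Take $S=E$. If $Y$ is semialgebraic, then so is $E$, and a semialgebraic set is a finite union of locally closed sets.

(b) The points with a given trade-off bound form a closed set. Conversely, if $E$ is closed, take $S_1=E$ in the construction, and use (11) with $n=1$ and Lemma 2.1.

(c) Isolated points belong to every dense subset. If $a$ is not isolated, let $S$ be a countable dense subset of $E\setminus\{a\}$. ∎

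**Example 3.1.** Consider $\min\,(x,1-x)$ over $[0,1]$, the linear problem of [13, Example 4.3]. By Theorem 3.1(iv), there is a continuous strictly increasing $g$ such that the properly efficient solutions of $\min\,(x,g(1-x))$ are exactly the rational numbers in $[0,1]$. No equivalent transformation gives exactly the irrational numbers, since they do not form a σ-compact set.

The hypothesis in Corollary 3.1(a) can fail even for two objectives.

**Example 3.2.** Enumerate the rationals of $(0,1)$ as $r_1,r_2,\dots$, and put $\psi(x)=\sum_{r_n>x}2^{-n}$ on $[0,1]$. Let $Y$ be the closure of the graph of $\psi$. Then $E$ is the graph itself, and $Y\setminus E$ consists of the points $(r_n,\psi(r_n)+2^{-n})$. Both sets are dense in $Y$, so each compact subset of $E$ is nowhere dense in $E$. Hence $P_\phi$ is meagre in $E$ for every equivalent transformation $\phi$. Since $E$ is a $G_\delta$ set, Baire's theorem shows that $E\setminus P_\phi$ is always dense in $E$.

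**Remark 1.** The function $g$ in (iii) cannot be locally Lipschitz unless $S=P(Y)$. Indeed, if $g$ is increasing and $\ell$-Lipschitz for the $\ell_1$-norm on a box containing $Y$, then $(g(y)-g(a))^\pm\le\ell\,(y-a)^\pm$. Consequently $P_\phi=P(Y)$.

## 4. Proper efficiency and rescaling

We now ask what can be done without an additional objective. The first lemma reduces this question to rescalings. Its conclusion is known under regularity assumptions [11], and its proof adapts the standard extreme-ray argument for order isomorphisms; see [2].

**Lemma 4.1.** *Let $\phi:D\to\mathbb R^q$ be an equivalent transformation. Then $q\ge p$. If $q=p$, then after a permutation of the components, $\phi_i(y)=g_i(y_i)$ on $D$, where $g_i$ is continuous and strictly increasing on the $i$-th projection $D_i$ of $D$. In particular, $\phi$ then agrees on $Y$ with a rescaling.*

*Proof.* Let $U=\operatorname{int}D$. As $\phi$ is continuous and injective, invariance of domain shows that $q\ge p$, and that $\phi(U)$ is open if $q=p$. Assume $q=p$.

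Let $a,a+te^i\in U$ with $t>0$. Suppose that $\phi(a+te^i)-\phi(a)$ has two positive coordinates $j\neq k$. For small $\varepsilon>0$, the points $\phi(a)+\varepsilon e^j$ and $\phi(a)+\varepsilon e^k$ belong to $\phi(U)$ and lie between $\phi(a)$ and $\phi(a+te^i)$. Their preimages lie on the segment from $a$ to $a+te^i$ and are therefore comparable, although the points themselves are not. This is a contradiction.

Hence the difference is a positive multiple of a single unit vector $e^{\sigma(i)}$. The index $\sigma(i)$ is locally constant on the convex set of admissible pairs $(a,t)$, so it is constant. The map $\sigma$ is onto, since otherwise some component of $\phi$ would be constant on $U$. Thus $\phi_{\sigma(i)}$ is locally independent of $y_k$ for $k\ne i$. By convexity of $U$, it is a strictly increasing function of $y_i$ alone. Continuity extends this representation to $D$. ∎

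The next theorem identifies the transformations with $p$ components which have no effect on proper efficiency.

**Theorem 4.1.** *Let $D$ be open and convex, and let $\phi:D\to\mathbb R^p$ be an equivalent transformation, written as in Lemma 4.1. Then $P_\phi=P(Y)$ for every compact $Y\subseteq D$ if and only if, for all $i$ and all $t\in D_i$,*

$$0<\liminf_{s\to t}\frac{g_i(s)-g_i(t)}{s-t}\le\limsup_{s\to t}\frac{g_i(s)-g_i(t)}{s-t}<\infty. \tag{12}$$

*Proof.* Assume (12) and fix $a\in Y$. The quotients $(g_i(y_i)-g_i(a_i))/(y_i-a_i)$, for $y\in Y$ with $y_i\ne a_i$, lie between two positive constants. So $a\in P(Y)$ if and only if $a\in P_\phi$.

Suppose next that $r_n=(g_i(t+t_n)-g_i(t))/t_n\to\infty$, where $t_n\to0$ and all $t_n$ have the same sign. Fix $j\ne i$. Monotone functions are differentiable almost everywhere, so there is $a\in D$ with $a_i=t$ such that $g_j$ has a finite derivative at $a_j$. Put

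$$y^n=a+t_n(e^i-k_ne^j),\qquad k_n=\begin{cases}1,&t_n<0,\\ \min\{r_n,\,t_n^{-1/2}\},&t_n>0.\end{cases}$$

Then $y^n\to a$. Let $Y$ consist of $a$ and the points $y^n$ for large $n$.

If $t_n<0$, the ratio $(y^n-a)^-/(y^n-a)^+$ equals $1$, and after the transformation it is at least a positive multiple of $r_n$. So $a\in P(Y)\setminus P_\phi$. If $t_n>0$, the ratio equals $k_n\to\infty$, and after the transformation it is $O(k_n/r_n)=O(1)$. So $a\in P_\phi\setminus P(Y)$.

This argument does not use convexity of $D$. If the lower limit in (12) is zero, we may therefore apply it to $\phi^{-1}$ on the open set $\phi(D)$. ∎

For compact outcome sets, Theorem 4.1 replaces the sufficient conditions of [6, 11, 13, 14] by one which is also necessary. It requires neither differentiability nor local Lipschitz continuity.

Rescalings which violate (12) can make many points proper at once, for any number of objectives.

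**Theorem 4.2.** *For every countable set $S\subseteq E$, there is a rescaling $\phi$ with $S\subseteq P_\phi$.*

*Proof.* Write $S=\{a^1,a^2,\dots\}$. By Lemma 3.1(a), there are concave increasing homeomorphisms $\beta_n$ of $\mathbb R_+$ such that

$$(y-a^n)^-\le\beta_n\big((y-a^n)^+\big)\le\sum_j\beta_n\big((y_j-a^n_j)^+\big)\qquad(y\in Y).$$

Put $h_n(t)=\sum_j\beta_n((t-a_j^n)^+)$. By concavity, $\ell_n(b)=\sup_{t<b}(h_n(b)-h_n(t))/(b-t)$ is finite for every $b\in\mathbb R$. Choose $\varepsilon_n>0$ such that $\varepsilon_nh_n\le2^{-n}$ on $[-n,n]$, and $\varepsilon_n\ell_n(a_i^m)\le2^{-n}$ for all $i$ and all $m\le n$.

Let $g_1=\dots=g_p=g$, where $g(t)=t+\sum_n\varepsilon_nh_n(t)$. For each $m$, the constant $C_m=1+\max_i\sum_n\varepsilon_n\ell_n(a_i^m)$ is finite, and

$$(\phi(y)-\phi(a^m))^-\le C_m(y-a^m)^-\le C_m\sum_j\beta_m\big((y_j-a_j^m)^+\big)\le\frac{C_m}{\varepsilon_m}(\phi(y)-\phi(a^m))^+ .$$

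Thus $a^m\in P_\phi$. ∎

So no countable set is an obstruction to rescaling. The next lemma shows that an arc can be one.

**Lemma 4.2.** *Let $\gamma$ be a $C^1$ map from a nondegenerate compact interval $I$ into $E$, with $\gamma_j'(\tau)\ne0$ for all $j$ and $\tau$. Suppose that there are an index $i$ and a function $0\le\delta(t)=o(t)$ such that, for every $\tau\in I$ and all small $t>0$ (uniformly in $\tau$), some $y\in Y$ satisfies*

$$y\leqq\gamma(\tau)-te^i+\delta(t)e .$$

*Then $\{\tau\in I:\gamma(\tau)\in P_\phi\}$ is meagre in $I$ for every equivalent transformation $\phi$ with $p$ components.*

*Proof.* By Lemma 4.1, we may assume that $\phi$ is a rescaling. The set in question is a countable union of closed sets, one for each integer trade-off bound. If it is not meagre, a single bound $M$ is valid on a nondegenerate closed interval $J\subseteq I$. For small $t$ we have $\delta(t)\le t/2$, and (3) gives, for all $\tau\in J$,

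$$g_i(\gamma_i(\tau))-g_i(\gamma_i(\tau)-t/2)\le M\sum_j\big[g_j(\gamma_j(\tau)+\delta(t))-g_j(\gamma_j(\tau))\big]. \tag{13}$$

For any continuous $g$ and any $b<b'$,

$$\frac1\varepsilon\int_b^{b'}\big(g(s+\varepsilon)-g(s)\big)\,ds\longrightarrow g(b')-g(b)\qquad(\varepsilon\to0). \tag{14}$$

Integrate (13) over $J$, and substitute $s=\gamma_j(\tau)$ in the term containing $g_j$. The integrands are nonnegative, and each $|\gamma_j'|$ lies between positive constants. By (14), the integral of the left-hand side is at least a positive multiple of $t$, because $g_i$ is strictly increasing. The integral of the right-hand side is $O(\delta(t))=o(t)$. This is a contradiction. ∎

For smooth convex problems, such arcs turn out to be the only obstruction. Let

$$\Delta=\{\lambda\in\mathbb R^p_+:e^T\lambda=1\},\qquad\Delta_i=\{\lambda\in\Delta:\lambda_i=0\},\qquad V(\lambda)=\min_{y\in Y}\lambda^Ty .$$

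**Definition 4.1.** Problem (1) is *nondegenerate convex* if $Y+\mathbb R^p_+$ is convex, $V$ is of class $C^2$ on a neighbourhood of $\mathbb R^p_+\setminus\{0\}$, and its Hessian $H(\lambda)$ has rank $p-1$ for all $\lambda\in\Delta$.

On that neighbourhood, $z(\lambda)=\nabla V(\lambda)$ is the unique minimizer of $\lambda^Ty$ over $Y$. Convexity then gives $E=z(\Delta)$. Since $V$ is concave and positively homogeneous, for $\lambda\in\mathbb R^p_+\setminus\{0\}$ the matrix $H(\lambda)$ is negative semidefinite, with kernel $\mathbb R\lambda$ and range $\lambda^\perp$. In particular,

$$H_{jj}(\lambda)<0\quad\text{unless $\lambda$ is a multiple of }e^j. \tag{15}$$

**Theorem 4.3.** *For a nondegenerate convex problem, the following statements are equivalent.*

*(i) Some equivalent transformation with $p$ components satisfies $P_\phi=E$.*

*(ii) For each $i$, the function $z_i$ is constant on $\Delta_i$.*

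*(iii) With $N_i=\max_{a\in E}a_i$, the rescaling $g_i(t)=(t-N_i)\,|t-N_i|$ makes all points of $E$ properly efficient, with a common trade-off bound.*

*If (ii) fails, there is an arc in $E$ in which $P_\phi$ is meagre for every equivalent transformation with $p$ components.*

*Proof.* Clearly (iii) implies (i).

Suppose that (ii) fails for the index $i$. Then $\Delta_i$ is not a single point, so $p\ge3$. There is $\lambda^0$, with $\lambda_i^0=0$ and all other entries positive, such that the linear form $d\mapsto(H(\lambda^0)d)_i$ is not identically zero on the hyperplane $\{d:d_i=0\}$. By (15), the same is true of $d\mapsto(H(\lambda^0)d)_j$ for each $j\neq i$. Choose $d$ in this hyperplane at which all $p$ forms are nonzero. Put

$$\lambda(\tau)=\lambda^0+\tau d,\qquad\gamma(\tau)=z(\lambda(\tau)).$$

On a small compact interval around $0$, we have $\gamma(\tau)\in E$ and $\gamma_j'(\tau)\ne0$ for all $j$.

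Since $\lambda_i(\tau)=0$, the vector $e^i$ lies in the range of $H(\lambda(\tau))$. The rank of this matrix is constant, so its nonzero eigenvalues stay away from zero. Hence there are uniformly bounded vectors $\omega(\tau)$ with $H(\lambda(\tau))\omega(\tau)=-e^i$. By continuity of $H$,

$$Y\ni z\big(\lambda(\tau)+t\omega(\tau)\big)=\gamma(\tau)-te^i+o(t),$$

uniformly in $\tau$. Lemma 4.2 now proves the last assertion, and shows that (i) implies (ii).

Assume (ii), and let $N_i'$ be the value of $z_i$ on $\Delta_i$. We write $\asymp$ for two-sided estimates whose positive constants depend only on the problem. For $\lambda\in\Delta\setminus\{e^i\}$, since $z$ is homogeneous of degree zero,

$$N_i'-z_i(\lambda)=-\int_0^{\lambda_i}H_{ii}\big(\lambda-\lambda_ie^i+se^i\big)\,ds .$$

By (15), this is positive when $\lambda_i>0$, and it is $\asymp\lambda_i$ when $\lambda_i\le1/2$. The left-hand side is also positive at $\lambda=e^i$, where $z_i$ is smallest. By continuity, it lies between positive constants on $\{\lambda\in\Delta:\lambda_i\ge1/2\}$. Therefore $N_i'=N_i$, and

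$$N_i-z_i(\lambda)\asymp\lambda_i\qquad(\lambda\in\Delta). \tag{16}$$

Let $a=z(\lambda)$ and $b=z(\mu)$, with distinct $\lambda,\mu\in\Delta$. On $\Delta$, the matrix $H$ is uniformly negative definite on $e^\perp$. Taylor's formula gives

$$\rho:=\lambda^T(b-a)=V(\mu)+\nabla V(\mu)^T(\lambda-\mu)-V(\lambda)\asymp\|\lambda-\mu\|^2 ,$$

and likewise $\rho':=\mu^T(a-b)\asymp\|\lambda-\mu\|^2$. Put $\nu=(\rho'\lambda+\rho\mu)/(\rho+\rho')$. Then $\nu^T(b-a)=0$, and by (16),

$$\nu_i\asymp\lambda_i+\mu_i\asymp2N_i-a_i-b_i .$$

As $g_i(b_i)-g_i(a_i)=(b_i-a_i)(2N_i-a_i-b_i)$, we obtain

$$(\phi(b)-\phi(a))^-\asymp\sum_i\nu_i(b_i-a_i)^-=\sum_i\nu_i(b_i-a_i)^+\asymp(\phi(b)-\phi(a))^+ .$$

This is a common trade-off bound for all pairs $a,b\in E$. For arbitrary $y\in Y$, choose $b\in E$ with $b\leqq y$. Replacing $b$ by $y$ does not increase the gain on the left or decrease the loss on the right. This proves (iii). ∎

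For $p=2$, condition (ii) holds automatically, in agreement with Theorem 3.1(iv). For $p\ge3$ it is very restrictive, as the following examples show.

**Example 4.1.** Let $p\ge3$, and consider $\min Qx$ over $\|x\|_2\le1$, where $Q$ has $p$ linearly independent rows. With $\Gamma=QQ^T$,

$$V(\lambda)=-\sqrt{\lambda^T\Gamma\lambda},\qquad z(\lambda)=-\frac{\Gamma\lambda}{\sqrt{\lambda^T\Gamma\lambda}},$$

so the problem is nondegenerate convex. If $\Gamma$ is diagonal, then $z_i=0$ on $\Delta_i$.

Conversely, suppose $z_i=\kappa$ on $\Delta_i$. Then the quadratic forms $(\Gamma\lambda)_i^2$ and $\kappa^2\lambda^T\Gamma\lambda$ agree on the hyperplane $\lambda_i=0$. The first has rank at most one, while the second has rank $p-1\ge2$ unless $\kappa=0$. Hence $\kappa=0$, and $\Gamma_{ij}=0$ for $j\ne i$.

Thus all efficient solutions can be made properly efficient with $p$ objectives if and only if the rows of $Q$ are pairwise orthogonal. Here $Y$ is a convex body, so the conclusion holds even for transformations defined only on $Y$.

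**Example 4.2.** Let $p\ge3$, and let $b^1,\dots,b^p$ be affinely independent points in the interior of a closed Euclidean ball $X$. Consider the location problem with $f_i(x)=\|x-b^i\|_2^2$. For $\lambda$ near $\Delta$, the weighted sum is minimized at $x(\lambda)=\sum_i\lambda_ib^i/e^T\lambda$, and

$$V(\lambda)=\sum_i\lambda_i\|b^i\|_2^2-\frac{\big\|\sum_i\lambda_ib^i\big\|_2^2}{e^T\lambda}.$$

For $\lambda\in\Delta$ and $0\ne d\in e^\perp$, we get $d^TH(\lambda)d=-2\|\sum_id_ib^i\|_2^2<0$. So the problem is nondegenerate convex. The function $z_i(\lambda)=\|x(\lambda)-b^i\|_2^2$ is strictly convex on $\Delta_i$, and hence is not constant there.

Consequently, every equivalent problem with $p$ objectives has uncountably many improperly efficient solutions. On the other hand, $E=z(\Delta)$ is closed. By Corollary 3.1(b) and its proof, one redundant objective makes all efficient solutions proper, with a common bound. Thus the number $p+1$ in Theorem 3.1(iii) is optimal for every $p\ge3$.

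## 5. Conclusion

For a compact outcome set, density and σ-compactness are the only constraints that the dominance relation places on the properly efficient set. Any set with these two properties is attained with one redundant objective, and with a rescaling when there are two objectives. From three objectives on, rescalings still suffice to make any countable set proper, but arcs of improperly efficient points can resist all of them. For nondegenerate convex problems we determined exactly when this happens. We have not described all the sets attainable by rescalings alone when $p\ge3$, and we have not treated unbounded outcome sets.
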